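# The Cost of the Forward Pass: Tight Query Bounds for Distributional Deep Equilibrium Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Distributional Deep Equilibrium Model (DDEQ) computes a probability measure that is almost fixed by a neural layer. We determine how many evaluations of the layer this takes in the worst case, for Lipschitz layers on the unit ball whose particles interact through $r$ mean-pooled features. In every latent dimension, a Wasserstein-$q$ residual $\varepsilon$ can be reached with $O(\varepsilon^{-(q+r-1)})$ single-particle evaluations if $r\ge2$, with $O(\varepsilon^{-q}\log(1/\varepsilon))$ if $r=1$, and with $O(\varepsilon^{-q})$ if $r=0$. We prove that these rates are optimal for deterministic solvers once the dimension and the Lipschitz constant exceed thresholds depending only on $r$ and $q$. If the dimension may also grow with the accuracy and the number of particles, they are optimal up to logarithms for randomized parallel solvers. For push-forward layers and the energy distance used to train DDEQs, averaging one orbit is optimal up to logarithms among deterministic solvers with the same budget and output size, already in the plane.

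## 1 INTRODUCTION

Deep Equilibrium Models (DEQs) define their output as a fixed point of a layer (Bai et al., 2019). Geuter et al. (2025) extended them to point clouds. Their DDEQs ask only that the *distribution* of the latent particles be fixed, and search for it with a Wasserstein gradient flow of the energy distance. They report that this search is slow, and suggest momentum, Anderson acceleration and warm starts as possible remedies. Their analysis of the flow treats the layer as a push-forward, so that particles do not interact.

This raises two questions. How fast can any forward pass be? And what does it cost to let particles interact? The theory of fixed point computation does not answer them. An ordinary $\varepsilon$-fixed point of a Lipschitz map in dimension $p\ge2$ costs $\Theta(\varepsilon^{-(p-1)})$ evaluations (Chen and Deng, 2008). A DDEQ has many more solutions, since any cloud that the layer approximately permutes will do.

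We answer both questions for layers whose particles communicate through $r$ averaged features. When the latent dimension and the Lipschitz constant are large enough, the optimal deterministic cost is a product:
$$(\text{cost of averaging one orbit})\times(\text{cost of a fixed point in dimension } r).$$
Passing to distributions thus removes the latent dimension from the exponent and puts the interaction rank in its place.

The solver that attains this cost is an elementary nested loop, which restarts from scratch for every value of the pooled features. Our main contribution is to show that it cannot be improved in the worst case, whether by reusing earlier work, merging the loops or using derivatives. In high dimension, randomization and parallel particles gain at most logarithmic factors. For push-forward layers and the Wasserstein-1 residual, the deterministic lower bound holds in dimension two and for every Lipschitz constant above one.

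## 2 RELATED WORK

**Deep Equilibrium Models.** Convergence guarantees for DEQs usually impose monotonicity or contraction (Winston and Kolter, 2020; Sato and Iiduka, 2026). Boţ et al. (2026) study monotone and nonexpansive operators on measures. We assume neither property. Recent results on MMD flows (Chizat et al., 2026; Rosenzweig et al., 2026) concern a fixed target and one particular algorithm.

**Fixed Point Complexity.** Hirsch et al. (1989) proved lower bounds for Brouwer fixed points that are exponential in the dimension. Chen and Deng (2008) found the sharp exponent, and Chen and Teng (2007) extended it to randomized algorithms. For nonexpansive maps, Park and Ryu (2022) show that the optimal residual after $n$ steps is of order $1/n$, in a dimension that grows with $n$. These bounds concern outputs that are single points.

**Invariant Measures.** Orbit averaging goes back to Krylov and Bogolyubov (1937). Galatolo et al. (2011) study whether exact invariant measures are computable. Closest to our problem are the *expected fixed points* of Zhang et al. (2024), for which only the mean has to be preserved. They are obtained by orbit averaging, and can also be found with $\mathrm{poly}(p,\log(1/\varepsilon))$ evaluations (Zhang et al., 2025). Our results rule out such an acceleration when the whole distribution has to be preserved. We know of no earlier tight query bound for this problem in fixed dimension, or with interaction.

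**Proof Techniques.** Our solver combines the interpolation of Eaves (1971) with a bisection like that of Chen and Deng (2008). The deterministic lower bound uses the growing balls of Sandier (1998) and Jerrard (1999). As in Chewi et al. (2023), it exploits a potential whose values the solver never sees. The randomized bound combines the hidden directions of Nemirovski (1994) with the square root of the prefix-sum matrix (see Fichtenberger et al., 2023).

## 3 COMPLEXITY OF THE FORWARD PASS

**Notation.** $\mathbb B^k$ is the closed Euclidean unit ball of $\mathbb R^k$, $T_\#\mu$ is the push-forward of $\mu$ by $T$, and $W_q$ is the Wasserstein distance of order $q\in[1,\infty)$. The MMD of the Riesz kernel is given by the energy distance,
$$\mathrm{MMD}^2(\mu,\nu)=-\iint|x-y|\,\mathrm d(\mu-\nu)(x)\,\mathrm d(\mu-\nu)(y).$$
We write $[t]_a^b=\min\{b,\max\{a,t\}\}$. Appendix A states the results we cite, and Appendix B contains all proofs.

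### 3.1 Layers and Solvers

We fix the weights and the input, and leave them out of the notation.

**Definition 1 (Rank).** An *$L$-Lipschitz layer of rank $r$* consists of $L$-Lipschitz maps $\varphi:\mathbb B^p\to[0,1]^r$ and $T:\mathbb B^p\times[0,1]^r\to\mathbb B^p$. It acts on probability measures by
$$F(\mu)=T(\cdot,\xi_\mu)_\#\mu,\qquad \xi_\mu=\int\varphi\,\mathrm d\mu .$$

Rank zero is the push-forward setting of Geuter et al. (2025), which allows cross-attention to the input. Their bilinear block pools 16 features over the latent particles. Softmax self-attention need not have finite rank, but it reduces to mean pooling when the scores are constant.

In one *evaluation with $N$ particles*, a solver chooses $\xi\in[0,1]^r$ and $z_1,\dots,z_N\in\mathbb B^p$. It receives the germs of $T$ at $(z_i,\xi)$ and of $\varphi$ at $z_i$, that is, their restrictions to arbitrarily small neighbourhoods. It therefore sees values and all derivatives that exist. Other computation is free.

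A solver is *$\varepsilon$-accurate in $W_q$* if, for every layer in the class, it outputs a finitely supported probability measure $\mu$ with $W_q(\mu,F(\mu))\le\varepsilon$. A randomized solver has to do so with probability at least $2/3$. Costs are counted in the worst case.

### 3.2 Optimal Rates

Let $B_0(n)=1$, $B_1(n)=\log n$, and $B_r(n)=n^{r-1}$ for $r\ge2$. Set
$$Q(\varepsilon)=\varepsilon^{-q}\,B_r(1/\varepsilon).$$

**Theorem 2.** *Fix $r\ge0$ and $q\in[1,\infty)$. There are $c,L_0,p_0,\varepsilon_0>0$, depending only on $r$ and $q$, such that the following holds for $\varepsilon\le\varepsilon_0$.*

*(i) For all $p$ and $L$, there is a deterministic solver that is $\varepsilon$-accurate in $W_q$ and uses at most $C(r,q,L)\,Q(\varepsilon)$ single-particle evaluations.*

*(ii) If $L\ge L_0$ and $p\ge p_0$, every deterministic solver that is $\varepsilon$-accurate in $W_q$ needs at least $c\,Q(\varepsilon)$ single-particle evaluations. For $q=1$ one can take $p_0=3r+2$.*

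*(iii) Let $L\ge L_0$ and $N\ge1$, and let $p$ be large enough in terms of $r,q,\varepsilon,N$. Every randomized solver that is $\varepsilon$-accurate in $W_q$ needs at least*
$$c\,Q(\varepsilon)/\log^{2r+3}(1/\varepsilon)$$
*evaluations with $N$ particles each. For $q=1$ it suffices that $p\ge\varepsilon^{-7}\log(2N)$.*

The rank bound is what makes the cost independent of $p$. If $r=p$, the class contains the layers $F(\mu)=\delta_{G(\text{mean of }\mu)}$. The mean of an accurate output is then an ordinary $\varepsilon$-fixed point of $G$.

For push-forward layers we also treat the inner loss that DDEQs minimize in practice, $\mathcal G(\mu)=\frac12\mathrm{MMD}^2(\mu,T_\#\mu)$.

**Theorem 3.** *For every map $T:\mathbb B^p\to\mathbb B^p$, the uniform measure on $0,T(0),\dots,T^{n-1}(0)$ satisfies $W_1(\mu,T_\#\mu)\le1/n$ and $\mathcal G(\mu)\le1/n^2$.*

*Conversely, let $p\ge2$ and $L>1$. There is $c=c(p,L)>0$ such that, for large $n$, every deterministic solver that uses at most $n$ single-particle evaluations and outputs at most $n$ atoms has, for some $L$-Lipschitz $T$,*
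$$W_1(\mu,T_\#\mu)\ge\frac cn\qquad\text{and}\qquad\mathcal G(\mu)\ge\frac{c}{n^2\log^2n}.$$

In contrast, bisection converges geometrically when $p=1$, and so does plain iteration when $L<1$.

### 3.3 Solver

The following algorithm proves Theorem 2(i). It uses only function values. For $r=0$, it returns the orbit average of line 1.

**Algorithm 1** (parameters: $K\in\mathbb N$ and a power of two $n$)

1. For a grid point $a\in\{0,\frac1n,\dots,1\}^r$, compute on demand $z_0=0$ and $z_{j+1}=T(z_j,a)$. Set $\mu_a=\frac1K\sum_{j<K}\delta_{z_j}$ and $G(a)=\int\varphi\,\mathrm d\mu_a$.
2. Extend $G$ affinely to each simplex of the Kuhn triangulation.
3. Starting from $[0,1]^r$, split the current cube into $2^r$ cubes and compute $G$ on their boundaries. Stop if $G$ has a fixed point there. Otherwise continue in a cube on which $\mathrm{Id}-G$ has nonzero degree, down to a single grid cell.
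4. Write a fixed point of $G$ found in this way as $\sum_a\lambda_aa$ in its simplex. Return $\sum_a\lambda_a\mu_a$.

### 3.4 Locks

To force a solver to pay the product of the two costs, we hide each label of a hard $r$-dimensional fixed point problem behind its own push-forward problem. These inner problems must be close to the identity, so that a small change in $\xi$ can switch one off and the next one on.

**Definition 4 (Lock).** Let $\eta,\kappa\in(0,1]$. An *$(\eta,\kappa)$-lock* on $\mathbb B^k$ is a pair $(v,\chi)$ with the following properties.

- The field $v:\mathbb B^k\to\mathbb R^k$ is $1$-Lipschitz, with $|v|\le\eta$ and $x+v(x)\in\mathbb B^k$.
- The function $\chi:\mathbb B^k\to[0,1]$ is $1/\eta$-Lipschitz.
- Some $1$-Lipschitz potential $f$ satisfies
$$f(x+v(x))-f(x)\ge\kappa\eta\,(1-2\chi(x))\quad\text{for all }x.\tag{1}$$

A query at $x$ returns the germs of $v$ and $\chi$. It *opens* the lock if the germ of $\chi$ is nonzero.

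Integrating (1) shows that almost invariant measures must charge the region where the lock opens:
$$W_1\big(\nu,(\mathrm{Id}+v)_\#\nu\big)\le\frac{\kappa\eta}2\quad\Longrightarrow\quad\int\chi\,\mathrm d\nu\ge\frac14 .\tag{2}$$
The next two propositions show that this region can be hidden for about $1/\eta$ steps.

**Proposition 5.** *Let $k\ge2$, $m\ge1$, $\beta\in(0,1/10]$ and $\eta=e^{-32}/(300m)$. There is a deterministic rule for answering $m$ successive queries, none of which opens the lock, with the following property. For any probability measure $\nu$ named afterwards, the answers agree with an $(\eta,\beta/5)$-lock for which $v$ is $3\beta$-Lipschitz and $\int\chi\,\mathrm d\nu<1/5$.*

**Proposition 6.** *Let $m$ be large, $H=\lceil1+\log m\rceil$, $\eta=1/(Hm)$ and $\kappa=1/(12H^2)$. Let $\delta\in(0,1)$ and $k\ge m+2m^6\log(2m^2N/\delta)$. There is a random $(\eta,\kappa)$-lock on $\mathbb B^k$ that any randomized algorithm making $m-2$ rounds of $N$ queries opens with probability at most $\delta$.*

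## 4 CONCLUSION

In the regimes of Theorem 2, the worst-case exponent of the DDEQ forward pass is set by the order of the Wasserstein distance and the number of pooled features. Beyond the first, each pooled feature multiplies the cost by about $1/\varepsilon$. A faster guarantee has to use more about the layer than Lipschitz continuity and local evaluations.

These are oracle bounds, and they do not say that a particular trained network is hard. Three cases remain open: randomized solvers in fixed dimension, dimensions below $p_0(r,q)$, and the energy distance at positive rank.

# Supplementary Materials

## A BACKGROUND

### A.1 Discrete Fixed Points

Let $\Lambda_n=\{0,\frac1n,\dots,1\}^r$. A labelling $D:\Lambda_n\to\{0,\pm e_1,\dots,\pm e_r\}$ is *admissible* if $a+D(a)/n\in\Lambda_n$ for all $a$, and $\langle D(a),D(a')\rangle\ge0$ whenever $\|a-a'\|_\infty\le1/n$. These are the bounded direction-preserving functions, and each of them has a zero.

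**Theorem A.1** (Chen and Teng, 2007). *Let $r\ge1$ and let $n$ be large. An algorithm that finds a zero of every admissible labelling with probability at least $1/2$ reads at least $c_rB_r(n)$ labels in the worst case.*

For $r=1$ this is the bound for binary search, applied to $D(a)=\operatorname{sign}(a^*-a)$.

A simplex of the *Kuhn triangulation* is obtained by starting at a grid point and adding the vectors $e_i/n$ one at a time, in some order. Colour $a$ by $n\sum_ia_i$ modulo $r+1$. Each simplex then has exactly one vertex of each colour. The barycentric hat functions $\lambda_a$ are $C_rn$-Lipschitz, with $\sum_a\lambda_a(\xi)=1$ and $\sum_a\lambda_a(\xi)a=\xi$.

### A.2 Fourier Estimates and Embeddings

For compactly supported probability measures on $\mathbb R^p$ and $\sigma=\mu-\nu$ (Székely and Rizzo, 2013),
$$\mathrm{MMD}^2(\mu,\nu)=c_p\int|\hat\sigma(w)|^2|w|^{-p-1}\,\mathrm dw.\tag{3}$$
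If $I$ is a uniformly rotated cube of side $\ell$ in $\mathbb R^p$, $p\ge2$, then (Brandolini et al., 2003)
$$\mathbb E\,|\widehat{1_I}(w)|^2\le C_p\,\ell^{p-1}|w|^{-p-1}.\tag{4}$$

For $q>1$, Assouad (1983) gives a map $\Phi$ from $\mathbb B^2$ to a Euclidean space with $|\Phi(x)-\Phi(x')|\asymp|x-x'|^{1/q}$. The dimension and the constants depend only on $q$.

Finally, let $d$ be the distance to a closed subset of a Euclidean space. On the complement there is a smooth, boundedly overlapping Whitney partition of unity $(\psi_i)$. On $\operatorname{supp}\psi_i$ it satisfies $\operatorname{diam}\operatorname{supp}\psi_i\asymp d$ and $|\nabla\psi_i|\le C/d$ (Stein, 1970, Chapter VI).

## B PROOFS

### B.1 Upper Bound

*Proof of Theorem 2(i).* The interpolated map $G$ sends $[0,1]^r$ to itself. If it has no fixed point on the boundary, then $\mathrm{Id}-G$ has degree one, by the linear homotopy from $G$ to the centre of the cube. Degree is additive and is determined by boundary values. Hence line 3 finds a fixed point $\xi=\sum_a\lambda_aa$ after computing $G$ at
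$$C_r\sum_{j\le\log_2n}2^{j(r-1)}\le C_r'B_r(n)$$
grid points. Each of these costs $K$ evaluations.

The output $\mu=\sum_a\lambda_a\mu_a$ satisfies $\xi_\mu=\sum_a\lambda_aG(a)=\xi$. The measures $\mu_a$ and $T(\cdot,a)_\#\mu_a$ differ by moving mass $1/K$ from $0$ to $z_K$. Also, $|a-\xi|\le\sqrt r/n$ whenever $\lambda_a>0$. By convexity of $W_q^q$,
$$W_q(\mu,F(\mu))\le\max_{a:\lambda_a>0}W_q\big(\mu_a,T(\cdot,\xi)_\#\mu_a\big)\le K^{-1/q}+L\sqrt r/n .$$
Take $K=\lceil(2/\varepsilon)^q\rceil$, and let $n\ge2$ be the least power of two with $n\ge2L\sqrt r/\varepsilon$. For $r=0$, one orbit suffices. ∎

### B.2 Deterministic Locks

We first show that a gradient can be turned near a sparse set of points without making it small.

**Lemma B.1.** *Let $O$ be a finite list of points in $\mathbb R^k$, and let $\eta,M>0$.*

*(a) The list is covered by disjoint closed balls $B$ of radius $e^M\eta\,n_B$, where $n_B$ counts the entries of $O$ in $B$.*

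*(b) There is a $1/\eta$-Lipschitz function $\omega:\mathbb R^k\to[0,M]$ that vanishes outside these balls and equals $M$ within distance $\eta$ of $O$.*

*(c) For each such $B$ and each $C^1$ path $\Gamma:[0,M]\to\mathbb R^k$, there is a Lipschitz function $g_B$ that vanishes outside $B$ and satisfies*
$$\big|\nabla g_B-\big(\Gamma(\omega)-\Gamma(0)\big)\big|\le\|\Gamma'\|_\infty\quad\text{a.e. in }B.$$

*Proof.* Start with a ball of radius $\eta$ around each entry of $O$. Whenever two balls meet, replace them by a ball that contains both and whose radius is the sum of theirs. Between mergers, dilate every ball about its centre according to $\dot R=R$. Stop at time $M$. This gives (a).

The covered set increases with time, so the annuli swept out between mergers have disjoint interiors. Let $\omega(x)$ be the length of time for which $x$ is covered. It is a finite sum of Lipschitz terms, one for each swept annulus. In an annulus with centre $o$ we have $|\nabla\omega|=1/|x-o|\le1/\eta$, and elsewhere $\nabla\omega=0$ almost everywhere. This gives (b).

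For (c), sum over the balls $B'\subset B$ present at time $t$, with centres $o_{B'}$, and set
$$g_B(x)=\int_0^M\sum_{B'}1_{B'}(x)\,\langle\Gamma'(M-t),x-o_{B'}\rangle\,\mathrm dt .$$
A ball with centre $o$ that grows from radius $R_0$ during $[t_0,t_1]$ contributes the Lipschitz function
$$\Big\langle\int_{t(x)}^{t_1}\Gamma'(M-t)\,\mathrm dt,\ x-o\Big\rangle,\qquad t(x)=\Big[t_0+\log\frac{|x-o|}{R_0}\Big]_{t_0}^{t_1}.$$
Differentiating the factors $x-o$ and summing gives
$$\int_{M-\omega(x)}^M\Gamma'(M-t)\,\mathrm dt=\Gamma(\omega(x))-\Gamma(0).$$
Differentiating $t(x)$ gives a term of norm at most $\|\Gamma'\|_\infty$, supported in the corresponding annulus. Almost every point lies in at most one annulus. ∎

*Proof of Proposition 5.* We maintain a sphere $\{|x|=s\}$, called the front. Outside it the field is already decided and carries points towards the front. Inside it we answer with the constant direction $e_1$. The front retreats when queries come close. Set $M=32$ and $\ell=3e^M\eta=1/(100m)$.

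**Step 1: the front.** Given queries $x_1,\dots,x_j$, call $s\in[0,1]$ *clear* if
$$\#\{i\le j:\big||x_i|-s\big|<t\}\le t/\ell\quad\text{for all }t>0 .$$
The clear radii form a closed set that decreases with $j$. By the Vitali covering lemma, its complement has length at most $6\ell m=0.06$. So the largest clear radius $s_j$ is nonincreasing in $j$ and at least $0.94$. Every query is at distance at least $\ell$ from every sphere of clear radius.

**Step 2: filling a shell.** Let $1/2\le s'<s$ be clear for the queries answered so far. Apply Lemma B.1 to the list $O$ of those with $s'<|x_i|<s$. A resulting ball $B$ has radius $R=\ell n_B/3\le1/300$.

The ball is at distance at least $R\ge\eta$ from both spheres. Otherwise its $n_B$ queries would lie within some distance $t<3R=\ell n_B$ of one of them, which clearness forbids.

Let $u_0(x)=-x/|x|$. For a ball $B$ with centre $o$, let $\Gamma$ be a constant-speed shortest arc of unit vectors from $u_0(o)$ to $e_1$. This uses $k\ge2$. Define
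$$u(x)=\Gamma(\omega(x))+\Big(1-\frac{\omega(x)}M\Big)\big(u_0(x)-u_0(o)\big)\quad\text{on }B,$$
and $u=u_0$ on the rest of the shell. Put $g=-|x|+\sum_Bg_B$. We have $\|\Gamma'\|_\infty\le\pi/32$, and $|u_0-u_0(o)|\le0.01$ on $B$. Hence, almost everywhere,
$$0.99\le|u|\le1.01,\qquad\|Du\|\le1/\eta,\qquad|\nabla g-u|\le0.11 .\tag{5}$$
Moreover $u=e_1$ near $O$, while $u=u_0$ and $g=-|x|$ near both spheres. So consecutive shells fit together.

**Step 3: the answers.** Start with $s_0=1$. When $x_j$ arrives and $s_j<s_{j-1}$, fill the shell between these radii, using $x_1,\dots,x_{j-1}$. Then answer with the germ of $\chi=0$, and with the germ of $v=\beta\eta u$ if $|x_j|>s_j$ or of $v=\beta\eta e_1$ if $|x_j|<s_j$. Earlier queries in the new shell were answered with the direction $e_1$, so their answers remain valid.

**Step 4: completing the lock.** After $m$ queries, the clear radii in $[1/2,1]$ have total length at least $2/5$. By Fubini's theorem, one of them, say $s$, satisfies
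$$\nu\big\{\big||x|-s\big|<2\eta\big\}\le10\eta<1/5 .$$
Fill the shell between $s$ and $s_m$. On $\{|x|<s\}$ put $u=e_1$ and $g=-s$. Define
$$\zeta=\Big[\frac{||x|-s|}\eta\Big]_0^1,\qquad v=\beta\eta\,\zeta u,\qquad\chi=\Big[2-\frac{||x|-s|}\eta\Big]_0^1,\qquad f=\frac{3g+\langle e_1,x\rangle}5 .$$
Since $\ell>2\eta$, this agrees with all the answers, and $\int\chi\,\mathrm d\nu<1/5$. By (5), $v$ is $3\beta$-Lipschitz, $|v|\le0.11\eta$, and $f$ is $1$-Lipschitz. A step $x\mapsto x+v(x)$ neither crosses the front nor leaves $\mathbb B^k$.

Inside the front, a step increases $f$ by $\beta\eta\zeta/5$. Outside it, (5) gives $|\nabla g-u(x)|\le0.22$ almost everywhere near the step. So $g$ increases by at least $0.75\beta\eta\zeta$, and $f$ increases by at least
$$(2.25-1.01)\,\beta\eta\zeta/5\ge\beta\eta\zeta/5 .$$
Since $\zeta\ge1-2\chi$, inequality (1) holds with $\kappa=\beta/5$. ∎

### B.3 Random Locks

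*Proof of Proposition 6.* **Step 1: a hidden curve.** Let $a_1,\dots,a_m$ be a uniformly random orthonormal family in $\mathbb R^k$. Let $c_j=\binom{2j}j4^{-j}$ be the Taylor coefficients of $(1-z)^{-1/2}$. They satisfy $c_j^2\le1/(j+1)$ and $\sum_{l\le j}c_lc_{j-l}=1$. Hence the vectors
$$d_j=H^{-1/2}\sum_{l=1}^jc_{j-l}\,a_l,\qquad w_i=H^{-1/2}\sum_{l=i}^mc_{l-i}\,a_l$$
have norm at most one, and $\langle w_i,d_j\rangle=1_{i\le j}/H$.

Define $\gamma:[0,m]\to\mathbb B^k$ by $\gamma(0)=0$ and $\gamma'=d_j/m$ on $(j-1,j)$. Put
$$\tau(x)=\min_{1\le i\le m}\Big(i-1+\frac{\langle w_i,x\rangle}\eta\Big),\qquad s(x)=[\tau(x)+1]_0^m,\qquad S(x)=\gamma(s(x)).$$
The function $\tau$ is concave and $1/\eta$-Lipschitz, and $S$ is $H$-Lipschitz. Since $\langle w_i,\gamma(t)\rangle=\eta(t-i+1)_+$, we have $\tau(\gamma(t))=t$.

**Step 2: the potential.** Let $P$ be the projection onto the ball of radius $\eta$, and set
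$$v_0(x)=\frac{P(S(x)-x)}{2H},\qquad f_0(x)=\frac{s(x)}m-|x-S(x)| .$$
The function $f_0$ is $3H$-Lipschitz. The point $x'=x+v_0(x)$ lies on the segment from $x$ to $S(x)$. By concavity, $\tau(x')\ge\min\{\tau(x),s(x)\}$, and therefore $s(x')\ge s(x)$. As $\gamma$ is $1/m$-Lipschitz,
$$|x'-S(x')|\le|x-S(x)|-|v_0(x)|+\frac{s(x')-s(x)}m .$$
Thus $f_0(x')-f_0(x)\ge|v_0(x)|$.

If $\tau(x)\le m-1$, then $\tau(S(x))\ge\tau(x)+1$. In that case $|S(x)-x|\ge\eta$, so $|v_0(x)|=\eta/(2H)$.

**Step 3: thresholding.** Let $\rho=m^{-3}$. In the definition of $\tau$, replace each coordinate $y=\langle a_l,x\rangle$ by $y-[y]_{-\rho}^\rho$. Call the result $\tilde\tau$. It is $1/\eta$-Lipschitz, and $|\tilde\tau-\tau|\le\sqrt m\,\rho/\eta=Hm^{-3/2}$.

Define $v$ in the same way as $v_0$, with $\tilde\tau$ in place of $\tau$, and let $\chi=[\tilde\tau-m+3]_0^1$. Then $v$ and $\chi$ satisfy the first two conditions of Definition 4, and $|v-v_0|\le m^{-5/2}$. For large $m$, replacing $v_0$ by $v$ therefore changes the increment of $f_0$ by at most $\eta/(4H)$.

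So the increment is always at least $-\eta/(4H)$. If $\chi(x)<1$, then $\tau(x)\le m-1$ and the increment is at least $\eta/(4H)$. This proves (1) with $f=f_0/(3H)$.

**Step 4: hardness.** Let $t\le m-2$, and suppose that $|\langle a_l,x\rangle|<\rho$ for all $l\ge t$. Near $x$, the function $\tilde\tau$ is then at most $t-1$ and depends only on $a_1,\dots,a_{t-1}$. Hence the germ of $\chi$ is zero, and the germ of $v$ depends only on $a_1,\dots,a_t$.

Run the algorithm against a modified oracle which, in round $t$, sets the thresholded coordinates with $l\ge t$ to zero. The queries of round $t$ are then functions of $a_1,\dots,a_{t-1}$ and of the algorithm's randomness. Given these, each $a_l$ with $l\ge t$ is uniform on the unit sphere of a subspace of dimension at least $k-m$. For each query $x$ of that round, the spherical cap bound gives
$$\mathbb P\big(|\langle a_l,x\rangle|\ge\rho\big)\le2e^{-(k-m)\rho^2/2}\le\frac\delta{m^2N}.$$
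With probability at least $1-\delta$, none of these events occurs. The true run then coincides with the modified one, and the lock stays closed. ∎

### B.4 From $W_1$ to $W_q$

For $q>1$ we store the state of a lock in a snowflaked copy of $\mathbb B^k$. A *code with constant $A$* consists of a Hilbert space $\mathcal H$ and continuous maps
$$\Phi:\mathbb B^k\to\mathcal H,\qquad E:\mathbb B^k\times(0,\infty)\to\mathcal H,\qquad\pi:\mathcal H\to\mathbb B^k .$$
We require that $|E|\le A$, that $E$ has relatively compact range, and that, with $d=\operatorname{dist}(\cdot,\Phi(\mathbb B^k))$,
$$|x-x'|\le A|\Phi(x)-\Phi(x')|^q,\qquad|E(x,t)-\Phi(x)|\le At,\qquad|\Phi(\pi y)-y|\le A\,d(y),\tag{6}$$
$$|\partial_xE|\le At^{1-q},\qquad|\partial_tE|\le A,\qquad|\partial\pi|\le A\,d^{q-1}.\tag{7}$$
Here $|\partial\,\cdot\,|$ denotes the pointwise Lipschitz constant.

**Lemma B.2.** *Let $q>1$. The disc $\mathbb B^2$ has a finite-dimensional code. Every $\mathbb B^k$ has a code whose constant depends only on $q$.*

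*Proof.* All constants depend only on $q$. For $y\in\mathcal H$, let $\Phi(x^*)$ be a nearest point of $\Phi(\mathbb B^k)$. In both constructions $|\Phi(x)-\Phi(x')|\asymp|x-x'|^{1/q}$. The last bound in (6) therefore follows from $|\pi y-x^*|\le Cd(y)^q$.

**The disc.** Take Assouad's map $\Phi$, and extend it to $\mathbb R^2$ by projecting onto the disc. Let $E(\cdot,t)$ be its mollification at scale $t^q$. The oscillation of $\Phi$ at that scale is $O(t)$, which gives the bounds on $E$.

Set $\pi=\Phi^{-1}$ on $\Phi(\mathbb B^2)$. Elsewhere set $\pi=\sum_i\psi_ix_i$, where $(\psi_i)$ is a Whitney partition and $\Phi(x_i)$ is nearest to $\operatorname{supp}\psi_i$. The terms that are active at $y$ have $|x_i-x^*|\le Cd(y)^q$. Hence $|\pi y-x^*|\le Cd^q$ and $|\partial\pi|\le Cd^{q-1}$.

**General $k$.** Let $\Psi$ be the Gaussian feature map, so that $\langle\Psi(z),\Psi(z')\rangle=e^{-|z-z'|^2/2}$. Its first two derivatives have operator norms $1$ and $\sqrt3$. With $t_j=2^{-j}$, put
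$$\Phi(x)=\big(t_j\Psi(x/t_j^q)\big)_{j\ge0},\qquad E(x,t)=\big([2-t/t_j]_0^1\ t_j\Psi(x/t_j^q)\big)_{j\ge0}.$$
We have
$$|\Phi(x)-\Phi(x')|^2\asymp\sum_jt_j^2\min\{1,|x-x'|^2t_j^{-2q}\}\asymp|x-x'|^{2/q}.$$
The bounds on $E$ also follow by summing geometric series. Its range is relatively compact because $E$ extends continuously to $t=0$ and vanishes for $t\ge2$.

To decode, we use the mean-shift map $\Pi(w,z)=z+\nabla_z\log\langle w,\Psi(z)\rangle$. It satisfies $\Pi(\Psi(z^*),z)=z^*$ for all $z$. Suppose that $|z-z^*|\le2^q$ and that $e=|w-\Psi(z^*)|$ is small. Then $\langle w,\Psi(\cdot)\rangle$ is within $O(e)$, in $C^2$, of a Gaussian that is bounded below at $z$. Hence
$$|\Pi-z^*|\le C_1e,\qquad\|\partial_z\Pi\|\le C_1e,\qquad\|\partial_w\Pi\|\le C_1 .$$

Fix $K$ such that these bounds hold for $e\le1/K$ and $C_1/K\le4^{-q}$. Let $\pi_{-1}=0$. On $\{d<t_j/K\}$ define
$$\pi_j(y)=t_j^q\,\Pi\big(y_j/t_j,\ \pi_{j-1}(y)/t_j^q\big).$$
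By induction on $j$, we get $|\pi_j(y)-x^*|\le t_j^q$ and
$$|\partial\pi_j|\le C_1t_j^{q-1}+4^{-q}|\partial\pi_{j-1}|\le2C_1t_j^{q-1}.$$

Where $t_j/(4K)\le d\le t_j/(2K)$, interpolate linearly in $d$ from $\pi_j$ to $\pi_{j-1}$. Use the value $0$ where $d\ge1/(2K)$, and $\Phi^{-1}$ where $d=0$. Projecting the result onto $\mathbb B^k$ gives a map $\pi$ with $|\pi y-x^*|\le Cd^q$ and $|\partial\pi|\le Cd^{q-1}$. ∎

The next lemma turns a lock into a map that can be switched on by a parameter $\alpha$.

**Lemma B.3.** *Let $q\ge1$ and $b=(\kappa\eta)^{1/q}$. There are constants $c_1,C_2$ depending only on $q$, a finite-dimensional ball $Y$ of radius at most $C_2$, and a continuous map $\pi:Y\to\mathbb B^k$ with the following property. Every $(\eta,\kappa)$-lock on $\mathbb B^k$ yields maps $U:Y\times[0,1]\to Y$ and $\tilde\chi:Y\to[0,1]$ such that:*

*(a) $U$ is $C_2$-Lipschitz in $y$ and $C_2b/\kappa$-Lipschitz in $\alpha$. The function $\tilde\chi$ is $C_2/b$-Lipschitz, and $\tilde\chi\le\chi\circ\pi$.*

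*(b) $U(\cdot,0)$ does not depend on the lock. The germs of $U$ and $\tilde\chi$ at $y$ are determined by a query to the lock at $\pi y$.*

*(c) If $W_q(\nu,U(\cdot,1)_\#\nu)\le c_1b$, then $\int\tilde\chi\,\mathrm d\nu\ge1/5$.*

*If $q=1$, then $Y=\mathbb B^k$. If $k=2$, the dimension of $Y$ depends only on $q$.*

*Proof.* For $q=1$, take $\pi=\mathrm{Id}$, $U(y,\alpha)=y+\alpha v(y)$ and $\tilde\chi=\chi$, and use (2).

For $q>1$, take a code from Lemma B.2 and a small $c_1\le1/(2A)$. Choose a finite-dimensional subspace $V$ that comes within $c_1b$ of every value of $E$. For the disc, take $V=\mathcal H$. Let $Y$ be the ball of radius $A$ in $V$, let $P_V$ be the orthogonal projection, and set
$$U(y,\alpha)=P_VE\big(\pi y+\alpha v(\pi y),\ c_1(d(y)+b)\big),\qquad\tilde\chi(y)=\chi(\pi y)\,[2-d(y)/b]_0^1 .$$
Property (b) is immediate.

By (7), the Lipschitz constant of $U$ in $y$ is at most $2A^2c_1^{1-q}+A$. In $\alpha$ it is at most $A(c_1b)^{1-q}\eta=Ac_1^{1-q}b/\kappa$. That of $\tilde\chi$ is at most $A(2b)^{q-1}/\eta+1/b\le C_2/b$. This gives (a).

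For (c), write $S=\mathrm{Id}+v$. By (6),
$$|U(y,1)-\Phi(S\pi y)|\le Ac_1d(y)+(A+1)c_1b .$$
Since $d$ is $1$-Lipschitz, the hypothesis gives
$$\|d\|_{L^q(\nu)}\le Ac_1\|d\|_{L^q(\nu)}+(A+2)c_1b .$$
So $\|d\|_{L^q(\nu)}\le Cc_1b$, where $C$ denotes constants that depend only on $A$. The triangle inequality and (6) then give
$$W_q\big((\Phi\pi)_\#\nu,(\Phi S\pi)_\#\nu\big)\le Cc_1b,\qquad\text{hence}\qquad W_1(\pi_\#\nu,S_\#\pi_\#\nu)\le A(Cc_1)^q\kappa\eta .$$
For small $c_1$, (2) yields $\int\chi\circ\pi\,\mathrm d\nu\ge1/4$, and Markov's inequality yields $\nu(d>b)\le1/20$. Together they prove (c). ∎

### B.5 Lower Bounds

*Proof of Theorem 2(ii) and (iii).* It suffices to build hard layers on a compact convex set $\Omega$ whose diameter is bounded in terms of $r$ and $q$. Indeed, we can rescale $\Omega$ into $\mathbb B^p$ and precompose $T$ and $\varphi$ with the nearest-point projection onto it. Projecting the output of a solver onto $\Omega$ then leaves $F(\mu)$ unchanged and does not increase the residual.

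**Step 1: parameters.** For (ii), use Proposition 5 with $k=2$ and $\beta=1/10$. For (iii), use Proposition 6. In both cases let $b=(\kappa\eta)^{1/q}$, and let $m$ be the largest integer for which
$$\varepsilon\le b\cdot\min\Big\{c_1,\frac1{6(r+1)}\Big\}.\tag{8}$$
Set $n=\lfloor\kappa/b\rfloor$. Then
$$\text{(ii)}\quad m\asymp\varepsilon^{-q},\quad n\asymp\varepsilon^{-1};\qquad\qquad\text{(iii)}\quad m\asymp\frac{\varepsilon^{-q}}{\log^3(1/\varepsilon)},\quad n\asymp\frac{\varepsilon^{-1}}{\log^2(1/\varepsilon)} .$$
In (iii), take $\delta=1/(20(n+1)^r)$ and the least allowed $k$. We show that $c\,mB_r(n)$ evaluations are necessary, which implies both claims.

**Step 2: rank zero.** Use the layer $U(\cdot,1)$ on $Y$. By Lemma B.3, an accurate output $\mu$ satisfies $\int\chi\,\mathrm d\pi_\#\mu\ge1/5$. For a deterministic solver with at most $m$ evaluations, this contradicts Proposition 5.

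For a randomized solver with at most $m-3$ evaluations, add one query drawn from $\pi_\#\mu$. It opens the lock with probability at least $2/15>\delta$, which contradicts Proposition 6.

**Step 3: the layer for $r\ge1$.** Let $D$ be an admissible labelling of $\Lambda_n$. Give each vertex $a$ its own lock, with maps $U_a,\tilde\chi_a$, and write $j(a)\in\{0,\dots,r\}$ for its colour. In (iii) the locks are independent.

A particle is a point $z=(x,y_0,\dots,y_r)$ of $\Omega=[0,1]^r\times Y^{r+1}$, and $\varphi(z)=x$. Define $T(z,\xi)=(x',y_0',\dots,y_r')$ by
$$x'=\xi+b\sum_a\lambda_a(\xi)\,\tilde\chi_a(y_{j(a)})\,D(a),\qquad y'_{j(a)}=U_a\big(y_{j(a)},\,[(r+1)\lambda_a(\xi)]_0^1\big),\tag{9}$$
where $a$ runs over the vertices of a simplex containing $\xi$.

The choice of simplex does not matter, because $U_a(\cdot,0)$ does not depend on $a$. Since $b\le1/n$, the point $x'$ is a convex combination of points $a+b\tilde\chi_aD(a)$ of the cube. Since $nb\le\kappa$, Lemma B.3(a) bounds the Lipschitz constant of $T$ in terms of $r$ and $q$.

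**Step 4: an accurate output reveals a zero of $D$.** Let $W_q(\mu,F(\mu))\le\varepsilon$ and $\xi=\xi_\mu$. Choose a vertex $a^*$ with $\lambda_{a^*}(\xi)\ge1/(r+1)$, and write $\bar\chi_a=\int\tilde\chi_a(y_{j(a)})\,\mathrm d\mu$.

The coordinate $y_{j(a^*)}$ is updated by $U_{a^*}(\cdot,1)$, and taking marginals does not increase $W_q$. So Lemma B.3(c) gives $\bar\chi_{a^*}\ge1/5$. Comparing the means of $x$ under $\mu$ and $F(\mu)$ gives
$$b\,\Big|\sum_a\lambda_a(\xi)\,\bar\chi_a\,D(a)\Big|\le\varepsilon .$$
If $D(a^*)\ne0$, take the inner product of this sum with $D(a^*)$. Every term is nonnegative by admissibility, so $\varepsilon\ge b/(5(r+1))$. This contradicts (8). Hence $D(a^*)=0$.

**Step 5: counting.** Consider a solver that uses $K$ evaluations. We simulate it with query access to $D$, supplying the locks ourselves.

An evaluation at $\xi$ involves only the at most $3^r$ vertices with $\|a-\xi\|_\infty\le1/n$. It costs one round of queries to each of their locks. By (9), the answer depends on $D(a)$ only if one of these queries opens the lock of $a$. We read $D(a)$ only then.

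In (ii), each lock follows the rule of Proposition 5. It is completed, with an arbitrary $\nu$, after its $m$-th query or at the end of the run. All answers therefore agree with a single layer of the form (9), and at most $3^rK/m$ labels are read.

In (iii), fix one lock and regard all the others as part of the algorithm's randomness. Proposition 6 and a union bound show that, with probability at least $19/20$, no lock opens during its first $m-2$ rounds. In that case at most $3^rK/(m-2)$ labels are read. We abort if this number would be exceeded.

By Step 4, in both cases we find a zero of $D$ with probability at least $2/3-1/20>1/2$. Theorem A.1 now gives $K\ge c\,mB_r(n)$.

Finally, $\Omega$ has dimension $r+(r+1)\dim Y$. In (ii) this depends only on $r$ and $q$, and it equals $3r+2$ for $q=1$. In (iii) with $q=1$ it is $O(m^6\log(mnN))$, which is at most $\varepsilon^{-7}\log(2N)$ for small $\varepsilon$. ∎

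### B.6 The Energy Distance

The following comparison uses randomly shifted grids, as in Indyk and Thaper (2003).

**Lemma B.4.** *Let $\mu=\sum_{i\le n}w_i\delta_{x_i}$ and $\nu=\sum_{i\le n}w_i\delta_{y_i}$ be probability measures on $\mathbb B^p$, $p\ge2$, with $|x_i-y_i|\le\eta\le1/2$ for all $i$. Then*
$$W_1(\mu,\nu)\le C_p\sqrt{n\eta}\,\log(1/\eta)\,\mathrm{MMD}(\mu,\nu)+C_p\eta^2 .$$

*Proof.* Let $\sigma=\mu-\nu$ and $J=\lceil2\log_2(1/\eta)\rceil$. Translate the dyadic grids by a uniform vector in $[0,1)^p$, and then rotate them uniformly. Let $\mathcal D_j$ be the resulting cubes of side $2^{-j}$. Approximating a $1$-Lipschitz function by its values at the centres of the cubes, and telescoping over $j$, gives
$$W_1(\mu,\nu)\le C\sum_{j=0}^J2^{-j}\sum_{I\in\mathcal D_j}|\sigma(I)|+C2^{-J}.$$

A cube with $\sigma(I)\ne0$ separates some pair $x_i,y_i$. The expected number of such cubes in $\mathcal D_j$ is thus at most $Cn\eta2^j$. By Plancherel's theorem, (3) and (4),
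$$\mathbb E\sum_{I\in\mathcal D_j}\sigma(I)^2\le C2^j\,\mathrm{MMD}^2(\mu,\nu).$$
By the Cauchy–Schwarz inequality, each level $j$ contributes at most $C\sqrt{n\eta}\,\mathrm{MMD}(\mu,\nu)$ in expectation. ∎

*Proof of Theorem 3.* The orbit average satisfies $\mu-T_\#\mu=(\delta_0-\delta_{T^n(0)})/n$. This gives both upper bounds.

For the lower bounds, apply Proposition 5 with $k=p$, $m=2n$ and $\beta=\min\{1/10,(L-1)/3\}$. Answer the solver's evaluations of $T=\mathrm{Id}+v$, and then treat the atoms of its output $\mu$ as further queries. The completed map $T$ is $L$-Lipschitz, and $\chi=0$ on the support of $\mu$. By (1),
$$W_1(\mu,T_\#\mu)\ge\beta\eta/5\ge c/n .$$
Since $n\eta\le1$, Lemma B.4 gives $\mathrm{MMD}(\mu,T_\#\mu)\ge c/(n\log n)$ for large $n$. ∎
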